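# Interday and Intraday Scheduling Without Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study appointment scheduling in which every request must irrevocably receive a date and a time of day. Patients are homogeneous, days are identical, and delay costs are linear. The daily operating cost belongs to a class that contains, after an affine normalization, every superlinear multimodular function. We give a deterministic policy that uses no information about future demand. When each day's requests are booked together, its normalized cost is at most twice that of a clairvoyant scheduler, on every demand sequence and over every horizon. When requests are booked one at a time, a variant attains the factor 2 for the total cost of every finite demand sequence. Both guarantees are the best possible for deterministic policies on this cost class. In the discounted model of Zacharias, Liu, and Begen (2022), the factor 2 carries over to the original cost under a load condition. In contrast, policies built on one nested sequence of templates, including their heuristic, can be worse than optimal by an unbounded factor.

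**Keywords:** appointment scheduling • online algorithms • competitive analysis • discrete convexity

## 1. Introduction

A clinic that books an appointment makes two promises. The date determines how many days the patient waits for care. The time of day determines her contribution to congestion and overtime. The right date depends on future demand, and the right time depends on how many patients will eventually share that date. Neither is known when the promises are made.

Zacharias, Liu, and Begen (2022), hereafter ZLB, formulate this joint decision as a dynamic program with independent and identically distributed (i.i.d.) demand. Their heuristic, sequentially refinable intraday scheduling (SRIS), fills every day along one nested sequence of schedules. Their lower bound, reoptimized intraday scheduling (ROIS), allows times to be reassigned at the last moment. The two values differ by less than 1% in their experiments. That certificate must be computed for each instance, and it requires a known, stationary demand distribution. It leaves open how much the two promises can cost in general.

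We bound this cost against a scheduler who knows the entire demand sequence. Such a scheduler loses nothing to uncertainty or to commitment. For homogeneous patients, linear delay costs, and the admissible intraday costs of Section 3.2, we prove the following.

1. **Daily booking.** For any positive $\alpha,\beta$ with $1/\alpha+1/\beta=1$, one explicit policy costs at most $\alpha$ times the delay cost plus $\beta$ times the intraday cost of any plan made in hindsight. This holds for all demand sequences and all horizons simultaneously (Theorem 1).
2. **Real-time booking.** The same bound on total cost is attainable on finite demand sequences when each request must be answered before the next is seen (Theorem 2).
3. **Optimality.** If $1/\alpha+1/\beta>1$, deterministic policies cannot provide either guarantee for all admissible costs (Theorem 3). The optimal ratio in both settings is therefore exactly 2.
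4. **The ZLB model.** The first bound gives a factor 2 on discounted cost net of a policy-independent constant, even for nonstationary and dependent demand (Corollary 1). No finite factor holds for SRIS (Proposition 1).

Section 2 reviews related work, and Section 3 sets up the model. Sections 4 and 5 present the policy and its guarantees. Section 6 returns to the ZLB model, and Section 7 concludes. Proofs are in Appendix A.

## 2. Related Literature

### 2.1. Intraday and Interday Scheduling

Kaandorp and Koole (2007) and Zacharias and Yunes (2020) use multimodularity to optimize the schedule of a single day. Patrick et al. (2008) and Truong (2015) assign dates under a known demand model. Truong shows that promising a date costs nothing relative to an optimal wait-list in her model, where the daily cost depends only on the number of patients. ZLB connect the two streams. We use their result that the optimal intraday cost is convex in the number of patients.

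### 2.2. Online Scheduling

The closest competitive result is that of Wang and Truong (2018). Their cost-balancing policy attains the best possible ratio of 2 for a wait-list with overtime. They allow priorities and cancellations, which we do not. Their policy decides whom to serve in each period and does not promise dates or times. Keyvanshokooh et al. (2021) study online advance booking with rewards and overtime, an objective different from ours.

Without promises, our problem is a discrete-time relative of speed scaling for flow time plus energy. Bansal et al. (2009) obtain a constant ratio there for arbitrary power functions, and Andrew et al. (2010) obtain the ratio 2. These algorithms revise the service rate as work arrives, so completion times are not known in advance. Eden et al. (2018) require completion times to be announced on arrival, and they prove logarithmic lower bounds when job sizes or weights differ.

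### 2.3. Positioning and Contribution

We show that the ratio 2, known for systems that promise nothing, survives promises on both timescales with a general congestion cost. To our knowledge, no competitive guarantee has been published for the joint problem.

Several ingredients are borrowed. Balancing two costs goes back at least to Karlin et al. (1988) and Levi et al. (2007). Our description of the clairvoyant uses the dominance property of the matroid greedy algorithm (Gale 1968). The resulting dates have the form of service-curve deadlines in communication networks (Sariowan et al. 1999). Our two lower bounds adapt the ski-rental argument and online bidding (Chrobak et al. 2008).

The new ingredients are the rule that fixes a day's template at its first booking, the inequality that pays for partly filled templates out of the clairvoyant's backlog (Lemma 3), and the amortization needed for real-time booking.

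## 3. Competitive Framework

### 3.1. Interday and Intraday Scheduling Model

The appointment book starts empty. On day $t=1,2,\dots$, an arbitrary number $d_t$ of requests arrives. Let $A_t=d_1+\dots+d_t$, with $A_0=0$, and let $a_j$ be the day of the $j$th request.

*Session* $t$ is the workday whose schedule becomes final on day $t$. Its schedule $\mathbf x_t\in\mathbb Z_+^n$ lists the number of patients in each of $n$ slots, and $|\mathbf x_t|$ is their total. Request $j$ must receive a slot in some session $\ell\ge a_j$. As in ZLB, the patient is charged for each of the days $a_j,\dots,\ell$. We call $\ell-a_j+1$ her *lead*.

A *batch policy* books the $d_t$ requests after observing $d_t$, as in ZLB's dynamic program. A *real-time policy* books each request without knowing whether another will follow. Bookings are never changed.

A *plan* $\sigma$ is any sequence of schedules with $\sum_{i\le t}|\mathbf x_i|\le A_t$ for all $t$. It may depend on the whole demand sequence. Its delay and intraday costs through day $T$ are
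$$
D_T(\sigma)=c\sum_{t\le T}\Big(A_t-\sum_{i<t}|\mathbf x_i|\Big),\qquad E_T(\sigma)=\sum_{t\le T}g(\mathbf x_t),
$$
where $c>0$. We allow $T=\infty$.

### 3.2. Admissible Intraday Costs

Let $h(b)=\min\{g(\mathbf x):|\mathbf x|=b\}$.

**Definition 1.** A function $g:\mathbb Z_+^n\to[0,\infty]$ with $g(\mathbf 0)=0$ is *admissible* if the following hold.

- (A1) The function $h$ is convex, $h(1)<\infty$, and $h(b)/b\to\infty$.
- (A2) Whenever $b\ge1$ and $h(b)<\infty$, the $b$ appointments of some minimizer $\mathbf r_b$ can be ordered so that, for every $k\le b$, the first $k$ cost at most $(k/b)h(b)$.

We call $\mathbf r_b$, with this order, the *template of capacity* $b$. Different templates need not be nested. A cost is *superlinear* if $g(\mathbf x)/|\mathbf x|\to\infty$ as $|\mathbf x|\to\infty$.

**Lemma 1.** *Every real-valued, nonnegative, superlinear multimodular $g$ with $g(\mathbf 0)=0$ is admissible. So is a sum of such functions on disjoint sets of slots.*

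The second statement covers several nonidentical providers with separate schedules. For multimodular costs, the templates solve the static problems treated in ZLB's Theorem 3. Section 6 explains how to normalize costs that charge for idle time.

## 4. A Forecast-Free Policy

### 4.1. Dates

Fix a parameter $\theta>0$, and **choose the unit of cost so that $\theta c=1$**. Then $L_T=\theta D_T$ counts patient-days. Our benchmark is
$$
J_T=\inf_\sigma\{L_T(\sigma)+E_T(\sigma)\}.
$$

A *rank* is an integer $k\ge1$ with $h(k)<\infty$. Define
$$
\Delta_k=h(k)-h(k-1),\qquad B_p=\#\{k:\Delta_k<p\},\qquad G_p=B_1+\dots+B_p,
$$
with $B_p=G_p=0$ for $p\le0$. By (A1), the $\Delta_k$ are nonnegative and nondecreasing, each $B_p$ is finite, and $G_p\to\infty$.

A *seat* is a pair $(t,k)$ of a day $t\ge1$ and a rank $k$. It represents the $k$th patient of session $t$, and its *level* is $t+\Delta_k$. A set of seats is *feasible* if, for every $t$, at most $A_t$ of them lie on days up to $t$.

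Scan the seats by increasing level, breaking ties by day and then by rank. Accept each seat that preserves feasibility. Let $\lambda_j$ be the level of the $j$th accepted seat, and let $N_\ell$ be the number of accepted seats of level less than $\ell+1$.

**Lemma 2.**

*(i) The level $\lambda_j$ is the least $x$ such that requests $1,\dots,j$ can be matched to distinct seats of level at most $x$, each on or after its request day.*

*(ii) For every finite $T$,*
$$
J_T\ge\sum_{j\le A_T}\big(\min\{\lambda_j,T\}-a_j+1\big).
$$

*(iii) For every $\ell\ge0$,*
$$
N_\ell=\min_{0\le t\le\ell}\,(A_t+G_{\ell-t}). \tag{1}
$$

We give request $j$ the date $\lfloor\lambda_j\rfloor$. The clairvoyant may accommodate that request by adding a seat on a day that has already passed. The policy instead turns the price of that seat into delay. Because $A_t\ge j$ for $t\ge a_j$, formula (1) gives
$$
\lfloor\lambda_j\rfloor=\min\{\ell\ge a_j:\ A_t+G_{\ell-t}\ge j\ \text{ for all }0\le t<a_j\}. \tag{2}
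$$
This date is computable when the request arrives.

Each rank has at most one seat with level in $[\ell,\ell+1)$. The patients sent to session $\ell$ therefore correspond to seats of distinct ranks, whose prices $\Delta_k$ sum to at least $h(N_\ell-N_{\ell-1})$. If times could be reassigned, the accepted seats would thus pay for every session. The remaining difficulty is that times must be promised before $N_\ell$ is known.

### 4.2. Times

At its first booking, a session receives the template for the largest number of patients that (1) still allows. We call the resulting policy *marginal seat scheduling* (MSS). It has a batch version (MSS-B), a real-time version (MSS-R), and a real-time version with fillers (MSS-F).

**Algorithm 1 (Booking a request on day $a$).** Here $A_t$ counts only *recorded* requests, and $j-1$ requests have been recorded so far.

1. Compute the tentative date $\ell$ from (2), with $a_j=a$.
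2. If session $\ell$ is open, assign the next appointment in its template, record the request, and stop.
3. *(MSS-F only.)* If some open session $\ell'\ge a$ has an unused appointment and an opening lead of at most $\ell-a+1$, assign the next appointment in its template and stop. This request is a *filler* and is not recorded.
4. Open session $\ell$, with *opening lead* $w=\ell-a+1$ and capacity
$$
b=\min_t\,(A_t+G_{\ell-t})-(j-1). \tag{3}
$$
The minimum is over $0\le t\le a$ for MSS-B and over $0\le t<a$ otherwise. Assign the first appointment of $\mathbf r_b$, and record the request.

Step 2 always finds room. By (1), at most $b$ recorded requests receive date $\ell$. Tentative dates never decrease, so a session accepts a filler only after its last recorded request. The policy solves no dynamic program and does not need to know the horizon.

## 5. Performance Guarantees and Their Limits

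**Theorem 1.** *Let $g$ be admissible and $\theta>0$. For every demand sequence, every horizon $T$, and every plan $\sigma$,*
$$
D_T(\text{MSS-B})+E_T(\text{MSS-B})\le(1+\theta)D_T(\sigma)+(1+1/\theta)E_T(\sigma). \tag{4}
$$
*MSS-R satisfies the same bound with the additional term $\theta cA_T$ on the right.*

Taking $\theta=1$ gives the ratio 2 for MSS-B. Since $cA_T\le D_T(\sigma)$, taking $\theta=1/\sqrt2$ gives the ratio $1+\sqrt2$ for MSS-R. For total cost, fillers remove the additional term.

**Theorem 2.** *Let $g$ be admissible and $\theta>0$. For every demand sequence with finitely many requests and every plan $\sigma$,*
$$
D_\infty(\text{MSS-F})+E_\infty(\text{MSS-F})\le(1+\theta)D_\infty(\sigma)+(1+1/\theta)E_\infty(\sigma).
$$

The pairs $(1+\theta,1+1/\theta)$ trace the curve $1/\alpha+1/\beta=1$. This curve is the exact boundary of what deterministic policies can guarantee.

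**Theorem 3.** *Let $\alpha,\beta>0$ satisfy $1/\alpha+1/\beta>1$, and let $c=1$. Consider the guarantee that a policy's cost through day $T$ is at most $\alpha D_T(\sigma)+\beta E_T(\sigma)$ for every finite demand sequence and every plan $\sigma$.*

*(i) For some admissible queueing cost of Appendix B, no deterministic batch policy provides this guarantee for all $T$ simultaneously.*

*(ii) For some admissible cost, no deterministic real-time policy provides it for $T=\infty$, even when all requests arrive on day 1.*

Part (i) comes from uncertainty about the horizon. Part (ii) comes entirely from having to promise before the day's demand is known, since a batch policy could be optimal on those sequences. The cost in part (ii) models mutually exclusive staffing arrangements. We do not claim that bound for multimodular costs.

## 6. Contrast with SRIS and ROIS, and Implications

ZLB charge $c_a$ per patient-day and a nonnegative multimodular cost $\mathtt{intra}(\mathbf x)$ per session, with discount factor $\gamma\in(0,1)$. Assume that $c_a>0$, that $\mathtt{intra}$ is superlinear, and that all appointment books are allowed.

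Choose $\kappa\ge0$ with $\kappa\ge\mathtt{intra}(\mathbf 0)-\mathtt{intra}(\mathbf e_i)$ for every unit vector $\mathbf e_i$, and set
$$
g(\mathbf x)=\mathtt{intra}(\mathbf x)-\mathtt{intra}(\mathbf 0)+\kappa|\mathbf x|,\qquad c=c_a+\kappa(1-\gamma)/\gamma. \tag{5}
$$
Demand may be any process for which $\bar d=(1-\gamma)\,\mathbb E\sum_t\gamma^{t-1}d_t$ is finite. Define
$$
K_0=\frac{\mathtt{intra}(\mathbf 0)-\kappa\bar d/\gamma}{1-\gamma}.
$$
Let $V^\theta$ be the expected discounted ZLB cost of MSS-B run with (5). Let $V^{\mathrm{cl}}$ be that of an optimal clairvoyant.

**Corollary 1.** *Under these assumptions, every policy has expected discounted cost $K_0+D+E$, where $D$ and $E$ are its expected discounted delay and intraday costs under (5). Moreover:*

*(i) $V^1-K_0\le2(V^{\mathrm{cl}}-K_0)$. In particular, $V^1\le2V^{\mathrm{cl}}$ when $K_0\ge0$.*

*(ii) If any benchmark, such as ROIS, has finite components $D,E>0$, then MSS-B with $\theta=\sqrt{E/D}$ exceeds its cost by at most $2\sqrt{DE}$.*

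*(iii) For the queueing cost of Appendix B with $c_o,c_s>0$ and the $\kappa$ given there, a demand-independent $\theta$ gives, at every load,*
$$
V^\theta\le\Big(1+\sqrt{(1+c_i/c_o)\,c/c_a}\Big)V^{\mathrm{cl}}.
$$

For the queueing cost, $K_0\ge0$ whenever the mean scheduled workload divided by $\gamma$, plus the mean walk-in workload, fits in the regular session. With ZLB's experimental parameters, this means $\bar d\le19.5$. Their optimal static schedule has 18 patients.

Under i.i.d. demand, let $V$ be the optimal value and $V^r$ the ROIS value. Since $V^{\mathrm{cl}}\le V^r\le V\le V^1$, part (i) gives $V-K_0\le2(V^r-K_0)$. ZLB's lower bound is therefore always informative in this sense. Their upper bound need not be.

Call a policy *single-template* if all its schedules come from one fixed sequence $\mathbf 0=\mathbf y_0\le\mathbf y_1\le\cdots$ with $|\mathbf y_b|=b$. SRIS is such a policy.

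**Proposition 1.** *For every $\varepsilon\in(0,1)$, there is an instance of the ZLB model with a six-slot queueing cost, i.i.d. demand, and $K_0=0$ in which every single-template policy costs at least $1/(18\varepsilon)$ times the optimum.*

On the same instances, MSS-B with $\theta=1$ is within a factor of 2 of the clairvoyant. The unbounded loss thus comes from using the same nested sequence every day.

## 7. Conclusion

For homogeneous patients and admissible intraday costs, dates and times can be promised without a forecast at no more than twice the clairvoyant cost. We determined the full deterministic trade-off between the delay and intraday guarantees in two settings: batch booking over all horizons, and real-time booking for total cost.

The lower bounds have a specific scope. They do not exclude better constants for randomized policies, for a known discount factor and demand distribution, or for total cost with multimodular functions alone. For real-time booking over all horizons, the optimal deterministic ratio lies between $2$ and $1+\sqrt2$. Our results are worst-case statements, and SRIS may well be preferable when demand is stationary and its computed gap is small.

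## Appendix A. Proofs

We write $[m]=\{1,\dots,m\}$, $z^+=\max\{z,0\}$, and $z^-=\max\{-z,0\}$.

**Proof of Lemma 1.** We use two published facts about a real-valued multimodular $g$ on $\mathbb Z_+^n$. First, $h$ is convex (ZLB, Lemma 3). Second, $g$ is directionally convex: each increment $g(\mathbf x+\mathbf e_i)-g(\mathbf x)$ is nondecreasing in $\mathbf x$ (Zacharias and Yunes 2020). The first fact and superlinearity give (A1).

Build a schedule $\mathbf x$ with $|\mathbf x|=k\ge1$ one patient at a time. Directional convexity gives
$$
g(\mathbf x)\le\sum_{i:\,x_i>0}x_i\,\big(g(\mathbf x)-g(\mathbf x-\mathbf e_i)\big).
$$
Hence some $i$ has $g(\mathbf x-\mathbf e_i)\le\frac{k-1}{k}g(\mathbf x)$. Remove patients from $\mathbf r_b$ in this way and reverse the order. This proves (A2).

A sum over disjoint sets of slots is again superlinear and directionally convex. Its function $h$ is an infimal convolution of convex sequences, and so it is convex. □

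**Proof of Lemma 2.** The feasibility constraints bound the cardinalities of nested sets, so they define a matroid. Only finitely many seats have level at most $x$. The accepted ones among them form a maximal feasible subset, and hence one of maximum size. Therefore, the $j$th lowest level in any feasible set is at least $\lambda_j$.

(i) A set of $j$ seats is feasible exactly when its $i$th earliest seat lies on or after day $a_i$ for each $i\le j$. This is the matching condition, so (i) follows.

(ii) A plan with finite cost through $T$ defines the feasible set $M'=\{(t,k):t\le T,\ k\le|\mathbf x_t|\}$. Since $g(\mathbf x_t)\ge h(|\mathbf x_t|)$,
$$
L_T(\sigma)+E_T(\sigma)\ge\sum_{j\le A_T}(T-a_j+1)-\sum_{(t,k)\in M'}(T-t-\Delta_k).
$$
The last sum is at most $\sum_{j\le A_T}(T-\lambda_j)^+$, which proves (ii).

(iii) Let $M_\ell$ be the set of accepted seats of level less than $\ell+1$. Exactly $G_{\ell-t}$ seats of such level lie after day $t$. Thus $N_\ell\le A_t+G_{\ell-t}$.

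Call $t$ *tight* if $M_\ell$ has exactly $A_t$ seats on days up to $t$. Let $t_\ell$ be the largest tight $t\in\{0,\dots,\ell\}$. A rejected seat of level less than $\ell+1$ on day $t$ was blocked by a tight $t'\ge t$. If $t'>\ell$, then $N_\ell=A_{t'}\ge A_\ell\ge N_\ell$, so $\ell$ is tight too. In either case, $t\le t_\ell$. Hence
$$
M_\ell\text{ contains every seat of level less than }\ell+1\text{ after day }t_\ell. \tag{6}
$$
It follows that $N_\ell=A_{t_\ell}+G_{\ell-t_\ell}$. □

**Session budgets.** The following definitions refer to the sequence of recorded requests. A tight constraint stays tight. So $t_\ell$ is nondecreasing, and every accepted seat on days up to $t_\ell$ belongs to $M_\ell$.

Let $q_t\ge0$ be $A_t$ minus the number of accepted seats on days up to $t$. This is the clairvoyant's backlog, and $q_{t_\ell}=0$. Let $S_\ell$ be the set of ranks of the seats in $M_\ell\setminus M_{\ell-1}$. These ranks are distinct, so $|S_\ell|=N_\ell-N_{\ell-1}$. Define the *budget*
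$$
W_\ell=\sum_{k\in S_\ell}(\Delta_k+1)+\sum_{t_{\ell-1}<t\le t_\ell}q_t .
$$

The sum of the days of the seats in $M_T$, minus $\sum_{j\le N_T}a_j$, equals
$$
\sum_{t\ge1}\big(\min\{A_t,N_T\}-\#\{\text{seats of }M_T\text{ on days up to }t\}\big).
$$
Every term is nonnegative, and the terms with $t\le t_T$ equal $q_t$. Consequently,
$$
\sum_{\ell\le T}W_\ell\le\sum_{j\le N_T}(\lambda_j-a_j+1). \tag{7}
$$

Write $\psi_k=\Delta_k-\lfloor\Delta_k\rfloor$, $\psi(S)=\sum_{k\in S}\psi_k$, and $\Psi(b)=\psi([b])$. The function $\Psi$ is nondecreasing, with increments less than 1. Removing fractional parts from (7) gives
$$
\sum_{\ell\le T}\big(W_\ell-\psi(S_\ell)\big)\le\sum_{j\le N_T}(\lfloor\lambda_j\rfloor-a_j+1). \tag{8}
$$

Now fix a session $\ell$ opened on day $o$ under either version of (3). Let $b$ be its capacity and $w=\ell-o+1$ its opening lead. Abbreviate
$$
W=W_\ell,\qquad S=S_\ell,\qquad s=|S|,\qquad \rho=s/b,\qquad G=G_{w-1}.
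$$

The opening request has index $N_{\ell-1}+1$, so $A_{o-1}\le N_{\ell-1}<A_o$. Since $A_{t_{\ell-1}}\le N_{\ell-1}$, we obtain $t_{\ell-1}<o$. Taking $t=t_{\ell-1}$ in (3) gives $b\le B_{\ell-t_{\ell-1}}$, so $h(b)<\infty$.

For $t<\ell$, formula (1) gives $A_t+G_{\ell-t}\ge N_{\ell-1}+B_{\ell-t}$. Together with the choice $t=o-1$ in (3), this shows that
$$
b\ge B_{w-1}\ \text{ in all versions},\qquad B_w\le b\le G_w\ \text{ in the real-time versions}. \tag{9}
$$

**Lemma 3.** *Every opened session satisfies*
$$
W+(b-s)w-h(b)\ge s. \tag{10}
$$
*If $s<b$, then $m=N_\ell-A_o$ satisfies $0\le m<s$, and*
$$
W-\rho h(b)\ge\psi(S)+s-m+\rho\big(G-\Psi(b)\big)+(1-\rho)(b-B_w)^+, \tag{11}
$$
$$
\psi(S)-m\ge\Psi(B_{w-1})-G. \tag{12}
$$

**Proof.** Let $t_{\ell-1}\le t\le t_\ell$ and $p=\ell-t$. By (6), $M_{\ell-1}$ has $G_{p-1}$ seats after day $t$. A seat of $M_\ell\setminus M_{\ell-1}$ lies after day $t$ exactly when its rank is at most $B_p$. Therefore,
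$$
q_t=A_t-N_\ell+G_{p-1}+|S\cap[B_p]|=A_t+G_p-N_\ell-|[B_p]\setminus S|. \tag{13}
$$
Let $U$ consist of the $b-s$ smallest ranks outside $S$. Put $z_k=\lfloor\Delta_k\rfloor-w+1$, so that $\Delta_k=w-1+z_k+\psi_k$.

*Backlog before the opening.* For $t_{\ell-1}\le t<o$, rule (3) gives $A_t+G_p-N_\ell\ge b-s$. By (13) and $q_t\ge0$,
$$
q_t\ge\big(|U|-|[B_p]\setminus S|\big)^+=|U\setminus[B_p]|.
$$
Since $q_{t_{\ell-1}}=0$, the right side vanishes for all $p\ge\ell-t_{\ell-1}$. Summing gives
$$
\sum_{t_{\ell-1}<t<o}q_t\ge\sum_{p\ge w}|U\setminus[B_p]|=\sum_{k\in U}z_k^+ . \tag{14}
$$
We need (14) only when $s<b$. In that case, the minimum in (1) is not attained at any $t<o$. So $t_\ell\ge o$, which justifies the use of (13) and shows that these backlogs are part of $W$.

To prove (10), note that $W\ge s+\sum_{k\in S}\Delta_k+\sum_{k\in U}z_k^+$. This is immediate if $s=b$ and follows from (14) otherwise. Also $\Delta_k\le w+z_k^+$ and $h(b)\le\sum_{k\in S\cup U}\Delta_k$. These three inequalities give (10).

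*Backlog from the opening onward.* Assume $s<b$. Then $N_{\ell-1}<A_o\le A_{t_\ell}\le N_\ell$, so $0\le m<s$.

Put $p'=\ell-t_\ell\le w-1$. Sum the first form of (13) over $p=p',\dots,w-1$. For $p\le w-2$ use $N_\ell-A_{\ell-p}\le G_p$, and for $p=w-1$ use $N_\ell-A_o=m$. This yields
$$
\sum_{o\le t\le t_\ell}q_t\ \ge\ G_{p'-1}-m+\sum_{p=p'}^{w-1}|S\cap[B_p]|\ \ge\ \sum_{p=1}^{w-1}|S\cap[B_p]|-m\ =\ \sum_{k\in S}z_k^--m. \tag{15}
$$

*Combining the bounds.* Let $Z=\sum_{k\le b}z_k^+$. Since $z_k\ge1$ for $k>B_w$, we have $Z\ge(b-B_w)^+$. By (14), (15), and the monotonicity of $z_k$,
$$
W\ge sw+\psi(S)+\sum_{k\in S\cup U}z_k^+-m\ge sw+\psi(S)+Z-m.
$$
Because $b\ge B_{w-1}$, we have $\sum_{k\le b}z_k^-=G$. Thus
$$
h(b)=b(w-1)+Z-G+\Psi(b).
$$
Subtracting $\rho$ times this identity from the preceding inequality proves (11).

Finally, $q_o\ge0$ and (13) give $|[B_{w-1}]\setminus S|\le G-m$. Each $\psi_k$ lies in $[0,1)$, so (12) follows. □

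**Proof of Theorem 1.** It suffices to treat finite $T$. Both policies record every request and give request $j$ the date $\lfloor\lambda_j\rfloor$. By Lemma 2(ii), their patient-days satisfy
$$
L_T=\sum_{j\le A_T}\big(\min\{\lfloor\lambda_j\rfloor,T\}-a_j+1\big)\le J_T.
$$

We show that each session of MSS-B costs at most $W-\psi(S)$. An unopened session costs zero and has $S=\emptyset$. By (A2), an opened session costs at most $\rho h(b)$. If $s=b$, the claim follows from (10) and $\psi(S)\le s$. If $s<b$, then (11) and $\rho\Psi(b)\le s$ give
$$
W-\psi(S)-\rho h(b)\ge\rho G-m. \tag{16}
$$
The batch rule includes $t=o$ in (3), so $b\le s-m+G$. Hence
$$
\rho G-m\ge\rho(b-s+m)-m=(1-\rho)(s-m)\ge0.
$$

Summing over sessions and using (8), we get $E_T\le L_T\le J_T$. Therefore,
$$
D_T+E_T\le(1+1/\theta)J_T\le(1+1/\theta)\big(\theta D_T(\sigma)+E_T(\sigma)\big),
$$
which is (4).

For MSS-R, the right side of (16) is at least $-s$. This adds at most $N_T\le A_T=\theta cA_T$ to the bound. □

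**Proof of Theorem 2.** As in the last proof, it suffices to show that MSS-F has $L_\infty\le J_\infty$ and $E_\infty\le J_\infty$. Here $J_\infty$ refers to the full demand sequence. Budgets and the levels $\lambda_j$ refer to the recorded sequence.

*Step 1: comparison with the full sequence.* Apply Lemma 2(ii) to the full sequence and let $T\to\infty$. By Lemma 2(i), deleting earlier requests cannot raise the level of a request. Deleting the fillers that precede each request therefore gives
$$
J_\infty\ge\sum_{j\text{ recorded}}(\lambda_j-a_j+1)+\sum_{\text{fillers}}(\text{tentative lead}). \tag{17}
$$
A filler is served before its tentative date, so $L_\infty\le J_\infty$.

Suppose an opened session receives $f$ fillers. Each has tentative lead at least $w$. Define the session's *surplus*
$$
Y=W+fw-\frac{s+f}{b}\,h(b).
$$
Budgets are nonnegative. By (7), (17), and (A2), it remains to show that the surpluses of the opened sessions have a nonnegative sum.

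*Step 2: the surplus of one session.* Call a session *complete* if it ends with $s+f=b$. By (10), a complete session has $Y\ge s$. For an incomplete session, put $u=\Psi(B_{w-1})$ and $v=\Psi(B_w)$. Note that $u\le G$ and $u\le v$. We claim that
$$
Y\ge u-G\qquad\text{and}\qquad Y\ge u-v. \tag{18}
$$
The surplus is affine in $f\in[0,b-s]$, and it is nonnegative at $f=b-s$ by (10). So it suffices to prove (18) at $f=0$, where (11) applies.

The first bound follows from (11), (12), and $\rho\Psi(b)\le s$.

For the second bound, suppose first that $b\le G$. Then $\Psi(b)\le G$, and (11) gives $Y\ge0$. Now suppose $b>G$, and let $y=b-B_w$. By (9), $0\le y\le G$. Since $\Psi(b)\le v+y$, inequality (11) gives
$$
Y\ge\psi(S)+s-m+\rho(G-v)+(1-2\rho)y.
$$
If $\rho\le1/2$, this is at least $\rho(G-v)\ge\rho(u-v)\ge u-v$. If $\rho>1/2$, use (12), $y\le G$, and $s=\rho b$ to obtain
$$
Y\ge u-\rho v+\rho(b-G)\ge u-v.
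$$
This proves (18).

*Step 3: amortization.* List the incomplete sessions in date order and divide them into *chains*. A session continues the current chain if it was opened on or before the date of the preceding incomplete session. Otherwise it starts a new chain.

When a continuing session was opened, its predecessor was still available and had an unused appointment. Step 3 of Algorithm 1 did not use it. Hence the opening leads in a chain satisfy $w_1>w_2>\dots>w_r$.

Apply the first bound in (18) to the first session and the second bound to the others. Since $B_{w_i}\le B_{w_{i-1}-1}$, the total surplus of the chain is at least
$$
\Psi(B_{w_1-1})-G_{w_1-1}+\sum_{i=2}^r\big(\Psi(B_{w_i-1})-\Psi(B_{w_i})\big)\ge-G_{w_1-1}.
$$

Let the first session of the chain be $\ell$, opened on day $o$. Every opened session among $o,\dots,\ell-1$ is complete, so their total surplus is at least $N_{\ell-1}-N_{o-1}$. Take $t=t_{\ell-1}\le o-1$. By (1) and the monotonicity of $B_p$,
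$$
N_{\ell-1}-N_{o-1}\ge G_{\ell-1-t}-G_{o-1-t}\ge G_{\ell-o}=G_{w_1-1}.
$$
These sessions cover the chain's deficit. The ranges $\{o,\dots,\ell-1\}$ of different chains are disjoint, and all remaining complete sessions have nonnegative surplus. □

**Proof of Theorem 3.** The hypothesis is equivalent to $(\alpha-1)(\beta-1)<1$. Raising $\alpha$ or $\beta$ weakens the guarantee, so we may assume that both exceed 1.

(i) In Appendix B, take one slot, no no-shows, no walk-ins, $c_i=0$, and $c_o=c_s=1$. Let the service time be the session length plus $K$. Serving one patient then costs $K$.

Suppose a single request arrives on day 1 and the policy books session $\ell$. Its cost through $T=\ell$ is $\ell+K$. Compare it with the plan that serves nobody by day $T$ and with the plan that uses session 1. The guarantee requires $\ell+K\le\alpha\ell$ and $\ell+K\le\alpha+\beta K$. Hence
$$
K\le(\alpha-1)\big(\alpha+(\beta-1)K\big),
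$$
which fails for large $K$.

(ii) Since $\alpha<\beta/(\beta-1)$, we have $\sum_{i\ge1}(i-\alpha)\beta^{-i}>0$. Choose $\delta>0$ and an integer $K$ such that
$$
\sum_{i=1}^K(i-\alpha-\delta)\beta^{-i}>0. \tag{19}
$$
Set $H=(\alpha+\delta)K\beta^K$. Choose an integer $Q\ge2H^2/\delta$, then $\varepsilon>0$ with $\beta\varepsilon\ln Q\le\delta/2$, and then an integer $n\ge Q\exp(H/\varepsilon)$. Define
$$
g(k\mathbf e_b)=k\varepsilon\ln b\qquad(1\le b\le n,\ 0\le k\le b),
$$
and let $g=\infty$ elsewhere. A session can thus use only one slot $b$, which we call its *size*, and it holds at most $b$ patients. We have $h(k)=\varepsilon k\ln k$ for $1\le k\le n$ and $h(k)=\infty$ for $k>n$. So $g$ is admissible.

Suppose a policy provides the guarantee, and present it with $n$ requests on day 1. Its cost must be finite. A patient in session $\ell$ of size $b$ then contributes exactly $\ell+\varepsilon\ln b$, an amount fixed at booking. Demand could have stopped after any $m\le n$ requests, and one plan serves all $m$ in session 1. Hence the first $m$ patients have average cost at most $\alpha+\beta\varepsilon\ln m$.

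Let $b_0=1$. We construct sessions $\ell_1,\dots,\ell_K$ of sizes $b_1<\dots<b_K$ such that, with $\pi_i=\varepsilon\ln b_i$,
$$
\ell_i+\pi_i\le\alpha+\delta+\beta\pi_{i-1}. \tag{20}
$$
Given the first $i-1$ sessions, (20) and $\pi_0=0$ imply $\alpha+\delta+\beta\pi_{i-1}\le H$. In particular, $m=Qb_{i-1}\le n$.

At most $Hb_{i-1}$ of the first $m$ patients are in sessions with date at most $H$ and size at most $b_{i-1}$. The others have average cost at most
$$
\frac{\alpha+\beta\pi_{i-1}+\beta\varepsilon\ln Q}{1-H/Q}\le\alpha+\delta+\beta\pi_{i-1}.
$$
One of them is therefore in a session satisfying (20). Its date is at most $H$, so its size exceeds $b_{i-1}$. This completes the construction.

The dates $\ell_i$ are distinct positive integers, and the weights $\beta^{-i}$ decrease. Thus
$$
\sum_{i=1}^K(i-\alpha-\delta)\beta^{-i}\le\sum_{i=1}^K(\ell_i-\alpha-\delta)\beta^{-i}\le\sum_{i=1}^K(\beta\pi_{i-1}-\pi_i)\beta^{-i}=-\beta^{-K}\pi_K\le0,
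$$
contradicting (19). □

**Proof of Corollary 1.** The function $g$ in (5) is superlinear and multimodular, with $g(\mathbf 0)=0$ and $g(\mathbf e_i)\ge0$. Directional convexity gives $g\ge0$, so Lemma 1 applies.

Let $X_t=A_t-\sum_{i<t}|\mathbf x_i|$ be the size of the book. From $X_1=d_1$ and $X_{t+1}=X_t-|\mathbf x_t|+d_{t+1}$,
$$
(1-\gamma)\sum_t\gamma^{t-1}X_t+\gamma\sum_t\gamma^{t-1}|\mathbf x_t|=\sum_t\gamma^{t-1}d_t. \tag{21}
$$
Use (21) to eliminate the term $-\kappa|\mathbf x_t|$ from the discounted cost. This gives the decomposition $K_0+D+E$.

Multiply (4) by $(1-\gamma)\gamma^{T-1}$, sum over $T$, and take expectations. For every benchmark with components $D$ and $E$, we obtain
$$
V^\theta\le(K_0+D+E)+\theta D+E/\theta.
$$
Parts (i) and (ii) follow.

For (iii), $D$ is $c/c_a$ times the benchmark's original delay cost. By (22) below, $E$ is at most $1+c_i/c_o$ times its original intraday cost. Take $\theta=\sqrt{(1+c_i/c_o)\,c_a/c}$. □

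**Proof of Proposition 1.** Take a session of length 6 with slots at times $0,\dots,5$. There are no no-shows or walk-ins. Service times equal 3 with probability $\varepsilon$ and 2 otherwise, and daily demand has the same distribution. Let $c_i=0$, $c_o=c_s=1$, and $c_a=1-\gamma=\varepsilon^2$. With $\kappa=0$, we have $g=\mathtt{intra}$ and $K_0=0$.

Appointments at times $\{0,3\}$ cost 0, and appointments at $\{0,2,4\}$ cost $6\varepsilon$. Putting each day's requests in that day's session therefore gives $(1-\gamma)V\le9\varepsilon^2$.

Now fix a nested sequence $(\mathbf y_b)$. The cost $g$ is nondecreasing, and $b$ patients cause overtime of at least $2b-6$. There are two cases.

- If $\mathbf y_2\ne\{0,3\}$, its two times differ by at most 2 or the later one is at least 4. Then $g(\mathbf y_2)\ge\varepsilon$, so $g(\mathbf y_b)\ge(\varepsilon/2)(b-1)$ for all $b$.
- If $\mathbf y_2=\{0,3\}$, any third appointment causes waiting or overtime of at least 1. So $g(\mathbf y_b)\ge b-2$ for all $b$.

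In both cases, $g(\mathbf y_b)\ge\eta(b-b_0)$ for constants with $0<\eta\le1$ and $\eta(\mathbb E d_t-b_0)\ge\varepsilon/2$. By (21), the discounted cost is at least
$$
\eta\sum_t\gamma^{t-1}\big((1-\gamma)X_t+|\mathbf x_t|-b_0\big)\ge\eta\sum_t\gamma^{t-1}(d_t-b_0).
$$
Its expectation is at least $\varepsilon/(2(1-\gamma))$. □

## Appendix B. The Intraday Queueing Model

ZLB use the following model of Zacharias and Yunes (2020). One provider works a regular session of length $\tau$ and serves patients in order of arrival. Service times are i.i.d. with mean $\mu>0$. Each booked patient attends independently with probability $\nu>0$. Walk-ins arrive independently across slots, with expected total $\omega$.

Let $I$, $O$, $W_s$, and $W_u$ denote expected idle time, overtime, waiting of booked patients, and waiting of walk-ins. For nonnegative coefficients, Zacharias and Yunes prove that
$$
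\mathtt{intra}(\mathbf x)=c_iI(\mathbf x)+c_oO(\mathbf x)+c_sW_s(\mathbf x)+c_uW_u(\mathbf x)
$$
is multimodular. It is superlinear when $c_s>0$, because some slot holds at least $|\mathbf x|/n$ patients and their waiting grows quadratically.

The functions $O$, $W_s$, and $W_u$ are nondecreasing, and $I(\mathbf x)=O(\mathbf x)+\tau-\mu(\nu|\mathbf x|+\omega)$. With $\kappa=c_i\nu\mu$, the normalized cost $g(\mathbf x)$ is therefore the increase in $(c_i+c_o)O+c_sW_s+c_uW_u$ from $\mathbf 0$ to $\mathbf x$. In particular, this $\kappa$ is allowed in (5), and for $c_o>0$,
$$
0\le g(\mathbf x)\le(1+c_i/c_o)\,\mathtt{intra}(\mathbf x). \tag{22}
$$
Finally, $\mathtt{intra}(\mathbf 0)\ge c_i(\tau-\mu\omega)$. Hence $K_0\ge0$ whenever $\mu(\nu\bar d/\gamma+\omega)\le\tau$.
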